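# Dynamic Strategy Selection: A Convergence Proof without Covering Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Cordoni, Sancetta and Zhao for strategy selection by iterated ridge regressions. The proof covers their general result, which allows dependent data, a growing number of basis functions, unbounded rewards and approximation error. The rate is unchanged and the explicit constants are smaller. The main step is an elementary inequality for medians. It reduces the uniform control of the estimated value functions to the norm of a random matrix, which is bounded in the same way as the Gram matrix. No covering numbers, VC theory or chaining are needed.

## 1 Introduction

This paper revisits the analysis of an algorithm that learns when to switch among finitely many strategies. Cordoni, Sancetta and Zhao (2023), henceforth CSZ, estimate the action-value function by repeated capped ridge regressions on one time series. With $n$ observations and $K$ basis functions, they show that the estimation error in the value of the resulting policy has order
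$$r_n=\sqrt{K(\ln K)(\ln n)/n},$$
apart from the ridge bias. Their Theorem 1 assumes that there is no approximation error. It is a special case of Theorem S.1 in their Electronic Supplement. We prove both.

The difficulty is that every regression uses the same sample. The response contains the previous fit, which is a data-dependent maximum of capped linear functions. The regression score must therefore be controlled uniformly over such functions. CSZ pass from the VC dimension of the capped class to covering numbers of several derived classes. They then obtain a weighted entropy bound by a change of measure and apply an entropy integral inequality.

We replace these steps with one observation. A summand of the score has the form $x\max_k[y_k]_B$, where $x$ is linear in the current basis functions, the $y_k$ are linear in those of the next period, and $[\cdot]_B$ is the cap. Its Lipschitz constant in $y$ is $|x|$, which can be of order $\sqrt K$. A direct use of the contraction principle loses this factor. However, the same expression is 1-Lipschitz as a function of the *products* $Bx,xy_1,xy_2,\dots$. This is because a capped maximum is an iterated median, and medians commute with multiplication by numbers of either sign. Contraction in these variables removes both the cap and the maximum. It leaves linear and bilinear forms, whose suprema are a Euclidean norm and an operator norm. The latter is bounded by the matrix Bernstein inequality, which CSZ already need for the Gram matrix.

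Covering arguments are the usual tool for fitted value and policy iteration (Munos and Szepesvári, 2008; Antos et al., 2008), including in recent work (Haußmann et al., 2026; Lin et al., 2026). For linear models, Jin et al. (2020) combine a cover of the value functions with a self-normalised martingale bound. They require misspecification to be small uniformly over states, whereas CSZ measure it in $L_2$. The closest work in method is Duan et al. (2021), who use Rademacher averages with independent data and reach the parametric rate through localisation. Our argument needs no localisation.

The other ingredients are known. The contraction lemma is a maximum-norm version of the inequality of Maurer (2016), and we use his proof, which extends that of Meir and Zhang (2003). Homogeneity has been combined with contraction for neural networks (Golowich et al., 2018), but we are not aware of an earlier use of the median inequality. The comparison with independent data is a variant of blocking (Yu, 1994), and the regression algebra is standard for series estimators (Newey, 1997). To propagate errors, we use the classical argument for approximate value iteration (Bertsekas and Tsitsiklis, 1996) in a norm for which the Bellman operator is a contraction. This extends the stationary $L_2$ contraction of Tsitsiklis and Van Roy (1999). Related mixed norms appear in Rincón-Zapatero (2019) and Lin et al. (2026), and the two properties we need are implicit in CSZ's lemma on the stability of the transition kernel.

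Sections 2 and 3 describe the problem and the algorithm. Section 4 states the assumptions and results, and Section 5 concludes. Appendix A.1 compares the assumptions with those of CSZ. Appendix A.2 contains the proofs, which invoke none of their lemmas.

## 2 Problem Setup

Let $\mathcal A=\{1,\dots,|\mathcal A|\}$ index the strategies. The raw state $\tilde S_t\in\tilde{\mathcal S}$ has a transition kernel $\kappa$ that the actions do not affect. The full state also records the previous action, so it lies in $\mathcal S=\tilde{\mathcal S}\times\mathcal A$. Given simulated actions $(A_t)_{t\ge0}$, write $S_t=(\tilde S_t,A_{t-1})$ and $S_t^a=(\tilde S_t,a)$. Action $a$ in state $S_t$ earns $R^a_{t+1}=R(S^a_{t+1};\theta^a(S_t))$, where $\theta^a$ is a parameter of the strategy.

Fix a discount factor $\gamma\in(0,1)$. For $s=(\tilde s,a')$, define
$$\mathbb K^af(s)=\int f(x,a)\,\kappa(\tilde s,dx),\qquad \mathbb K^aR(s)=\int R((x,a);\theta^a(s))\,\kappa(\tilde s,dx),$$
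and $\mathbb T^af=\mathbb K^aR+\gamma\mathbb K^af$. For a policy $\pi:\mathcal S\to\mathcal A$, a superscript $\pi$ means that $a=\pi(s)$. The value of $\pi$ is
$$V^\pi=\sum_{i\ge0}\gamma^i(\mathbb K^\pi)^i(\mathbb K^\pi R),$$
and $V^*$ is the value of an optimal policy. As in CSZ, we start from the Bellman equations
$$V^\pi=\mathbb T^\pi V^\pi,\qquad V^*=\max_a\mathbb T^aV^*.$$

## 3 Estimation Algorithm

Let $\varphi:\mathcal S\to\mathbb R^K$ be the vector of basis functions. Choose $\rho\ge0$ and $B>0$, and put $[x]_B=\max\{-B,\min\{x,B\}\}$. Start from $\hat V^{(0)}=0$. At step $j\ge1$, for each $a$, let $\hat b^{(a,j)}$ minimise
$$\frac1n\sum_{t=1}^n\left(R^a_{t+1}+\gamma\hat V^{(j-1)}(S^a_{t+1})-\varphi(S_t)^{\rm T}b\right)^2+\rho\, b^{\rm T}b .$$
Then set
$$\hat Q^{(j)}(\cdot,a)=[\varphi^{\rm T}\hat b^{(a,j)}]_B,\qquad \hat V^{(j)}=\max_a\hat Q^{(j)}(\cdot,a).$$
Let $\pi_j$ select a maximising action, and let $V^{(j)}=V^{\pi_j}$ be its true value.

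## 4 Analysis of the Algorithm

### 4.1 Additional Notation

We write $P$ for expectation under the stationary law and $|\cdot|_{2,P}$ for the associated $L_2$ norm. The Euclidean and operator norms are $|\cdot|_2$ and $|\cdot|_{\rm op}$. Put $G=P\varphi\varphi^{\rm T}$ and
$$\mathcal F=\{b^{\rm T}\varphi:b\in\mathbb R^K\},\qquad \mathcal F_B^{\max}=\left\{\max_{a}[f_a]_B:f_a\in\mathcal F\right\}.$$
The basis and the quantities $K$, $B$, $\rho$ and $J$ may vary with $n$. Constants implied by $\lesssim$ do not depend on $n$, $K$, $B$, $\rho$ or $J$.

### 4.2 Assumptions

**Assumption 1** (State Action Pair). The number of actions is bounded. Given $S_1,\dots,S_t$, the variables $\tilde S_{t+1}$ and $A_t$ are independent, with laws $\kappa(\tilde S_t,\cdot)$ and $\alpha(\cdot|S_t)$. There is a constant $\underline\alpha>0$ with $\alpha(a|s)\ge\underline\alpha$ for all $a$ and $s$.

**Assumption 2** (Mixing). The chain $(S_t)$ is strictly stationary, and its beta mixing coefficients obey $\beta_q\lesssim e^{-C_\beta q}$ with $C_\beta>0$.

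**Assumption 3** (Moments). For some $v\ge2$, $\max_a\mathbb E|R^a_{t+1}|^v<\infty$.

**Assumption 4** (Rewards Parameter). The maps $\theta^a$ are determined at time zero, independently of the states. All statements are conditional on them.

**Assumption 5** (Basis Functions). The matrix $G$ is positive definite, $K\ge2$, $\sup_s\varphi(s)^{\rm T}G^{-1}\varphi(s)\lesssim K$, and $r_n\to0$.

### 4.3 Convergence Results

The first result is Theorem 1 of CSZ.

**Theorem 1.** *Let Assumptions 1–5 hold and fix $B$. Suppose that $\mathbb T^af\in\mathcal F$ and $|\mathbb K^aR|\le(1-\gamma)B$ for all $a\in\mathcal A$ and $f\in\mathcal F_B^{\max}$. Then, for every $J\ge1$,*
$$|V^*-V^{(J)}|_{2,P}=O_P\left((1+B)\left[r_n+\rho|G^{-1}|_{\rm op}+\gamma^J\right]\right).$$

For the general result, define the approximation and capping errors
$$Approx=\max_a\sup_{f\in\mathcal F_B^{\max}}\inf_{h\in\mathcal F}|\mathbb T^af-h|_{2,P},\qquad Cap=\max_a\sup_{f\in\mathcal F_B^{\max}}\left|(|\mathbb T^af|-B)_+\right|_{2,P}.$$

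**Theorem 2.** *Under Assumptions 1–5, there is a random variable*
$$Est=O_P\left((1+\gamma B)(r_n+\rho|G^{-1}|_{\rm op})\right)$$
*such that, simultaneously for all $J\ge1$,*
$$|V^*-V^{(J)}|_{2,P}\le\frac{2\sqrt{|\mathcal A|}}{\sqrt{\underline\alpha}\,(1-\gamma)^2}(Approx+Cap+Est)+\frac{2\gamma^J}{\sqrt{\underline\alpha}\,(1-\gamma)}|V^*|_{2,P}.$$
*Moreover,*
$$Cap\le\max_a\left|(|\mathbb K^aR|-(1-\gamma)B)_+\right|_{2,P}.$$
*This bound is $O(B^{-(v-2)/2})$ if $v>2$, and $o(1)$ as $B\to\infty$ if $v=2$. If $|\mathbb T^af|\le B$ for all $a$ and $f\in\mathcal F_B^{\max}$, then $Cap=0$.*

Theorem S.1 of CSZ has $\underline\alpha$ in place of $\sqrt{\underline\alpha}$ in both denominators. It follows from Theorem 2 because $\underline\alpha\le1$.

## 5 Conclusion

Reusing the sample across iterations requires no concentration inequality beyond the one needed for the Gram matrix. Once the regressor is moved inside the cap and the maximum, the nonlinear part of the score is controlled by a randomly signed cross-product matrix of the basis functions at consecutive dates. This also explains the two logarithms in $r_n$. The factor $\ln K$ comes from the matrix inequality, and $\ln n$ comes from spacing the observations.

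## Appendix

## A.1 Remarks on Assumptions

**Assumption 1.** This spells out Assumption S.1 of CSZ: actions are drawn from $\alpha(\cdot|S_t)$, and the transition of the raw state does not depend on them. In their main text the actions are i.i.d., uniform and independent of the raw states. Together with their Markov condition, this gives Assumption 1 with $\underline\alpha=1/|\mathcal A|$.

**Assumption 2.** The coefficient $\beta_q$ is the total variation distance between the joint law of $(S_u)_{u\le t}$ and $(S_u)_{u\ge t+q}$ and the product of their laws, maximised over $t$. We use only this definition.

**Assumptions 3–5.** These are the conditions of CSZ, except that we do not separately require a uniform bound on the basis functions.

## A.2 Proofs

Put $\psi=G^{-1/2}\varphi$. Then $P\psi\psi^{\rm T}=I$, and $L:=\sup_s|\psi(s)|_2^2$ satisfies $K\le L\lesssim K$. Define
$$M=1+\gamma B+\max_a(\mathbb E|R^a_{t+1}|^2)^{1/2}\lesssim1+\gamma B,$$
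$$\mathcal V=\left\{\max_{k\in\mathcal A}[b_k^{\rm T}\psi]_B:\ |b_k|_2\le2M\text{ for all }k\right\}\subset\mathcal F_B^{\max}.$$
We regard the regressor $\psi=\psi(S_t)$ and the response $Y^a_f=R^a_{t+1}+\gamma f(S^a_{t+1})$ as functions of $Z_t=(S_t,S_{t+1})$. Let $P_n$ be the average over $Z_1,\dots,Z_n$. All sampling error will be measured by
$$\delta_n=\delta(Z_1,\dots,Z_n):=|P_n\psi\psi^{\rm T}-I|_{\rm op}+\frac1M\sum_a\sup_{f\in\mathcal V}|(P_n-P)\psi Y_f^a|_2 .$$
The suprema are measurable, since they are suprema of continuous functions over a compact set of coefficients.

We quote one concentration result, the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). Let $X_1,\dots,X_m$ be independent mean-zero $K\times K$ matrices, not necessarily symmetric, with $|X_t|_{\rm op}\le L$. If $\sum_t\mathbb EX_tX_t^{\rm T}$ and $\sum_t\mathbb EX_t^{\rm T}X_t$ have operator norm at most $\sigma^2$, then
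$$\mathbb E\Big|\sum_tX_t\Big|_{\rm op}\le\sqrt{2\sigma^2\ln(2K)}+\tfrac13L\ln(2K).\tag{A.1}$$

### A.2.1 Error Propagation

Define $\|f\|=\big(\mathbb E\max_af(\tilde S_t,a)^2\big)^{1/2}$. This norm satisfies
$$|f|_{2,P}\le\|f\|\le\underline\alpha^{-1/2}|f|_{2,P},\qquad \Big\|\max_a|\mathbb K^af|\Big\|\le\|f\|.\tag{A.2}$$
The first pair of inequalities follows from $Pf^2=\mathbb E\sum_a\alpha(a|S_t)f(\tilde S_{t+1},a)^2$. For the last, note that
$$\max_{a,a'}|\mathbb K^af(\tilde S_t,a')|\le\mathbb E\Big[\max_a|f(\tilde S_{t+1},a)|\,\Big|\,\tilde S_t\Big],$$
and use Jensen's inequality and stationarity. In particular, every policy, including the optimal one, satisfies
$$\|V^\pi\|\le(1-\gamma)^{-1}\Big\|\max_a|\mathbb K^aR|\Big\|<\infty.\tag{A.3}$$

**Lemma A.1.** *If $|\hat Q^{(j)}(\cdot,a)-\mathbb T^a\hat V^{(j-1)}|_{2,P}\le\xi$ for all $a$ and $1\le j\le J$, then*
$$|V^*-V^{(J)}|_{2,P}\le\frac{2}{\sqrt{\underline\alpha}\,(1-\gamma)}\left(\frac{\sqrt{|\mathcal A|}\,\xi}{1-\gamma}+\gamma^J|V^*|_{2,P}\right).$$

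**Proof.** Put $d_0=|V^*|$ and $d_j=\max_a|\hat Q^{(j)}(\cdot,a)-\mathbb T^aV^*|$, so that $|\hat V^{(j)}-V^*|\le d_j$ for $j\ge0$. We have
$$d_j\le\max_a|\hat Q^{(j)}(\cdot,a)-\mathbb T^a\hat V^{(j-1)}|+\gamma\max_a|\mathbb K^a(\hat V^{(j-1)}-V^*)| .$$
By (A.2), $\|d_j\|\le\sqrt{|\mathcal A|/\underline\alpha}\;\xi+\gamma\|d_{j-1}\|$. Hence
$$\|d_J\|\le\underline\alpha^{-1/2}\left(\frac{\sqrt{|\mathcal A|}\,\xi}{1-\gamma}+\gamma^J|V^*|_{2,P}\right).$$
Let $\pi=\pi_J$. The function $\hat V^{(J)}=\hat Q^{(J)}(\cdot,\pi(\cdot))$ is within $d_J$ of both $V^*$ and $\mathbb T^\pi V^*$. The identity
$$V^*-V^\pi=(V^*-\mathbb T^\pi V^*)+\gamma\mathbb K^\pi(V^*-V^\pi)$$
therefore gives $\|V^*-V^\pi\|\le2\|d_J\|+\gamma\|V^*-V^\pi\|$. The norms are finite by (A.3), so we can rearrange and use (A.2). ∎

### A.2.2 Removing the Cap and the Maximum

For $y\in\mathbb R^{|\mathcal A|}$, write $\Phi(y)=\max_k[y_k]_B$. The next inequality is the main step of the proof.

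**Lemma A.2.** *For all $x,x'\in\mathbb R$ and $y,y'\in\mathbb R^{|\mathcal A|}$,*
$$|x\Phi(y)-x'\Phi(y')|\le\max\Big\{|Bx-Bx'|,\ \max_k|xy_k-x'y_k'|\Big\}.$$

**Proof.** Let $\Phi_0=-B$ and $\Phi_k=\max\{\Phi_{k-1},[y_k]_B\}$, so that $\Phi=\Phi_{|\mathcal A|}$. Since $|\Phi_{k-1}|\le B$, the number $\Phi_k$ is the median of $\Phi_{k-1}$, $y_k$ and $B$. Multiplication by $x$ preserves or reverses their order, so
$$x\Phi_0=-Bx,\qquad x\Phi_k={\rm med}(x\Phi_{k-1},\,xy_k,\,Bx).$$
A median changes by at most the largest change in its arguments. The result follows by induction on $k$. ∎

We combine this with the contraction principle. Below, $\varepsilon_t$ and $\varepsilon_{tk}$ are independent uniform signs, independent of the data.

**Lemma A.3.** *Let $h_t$ and $z_{tk}$ be finitely many bounded functions on a set $W$. Suppose that $|h_t(w)-h_t(w')|\le\max_k|z_{tk}(w)-z_{tk}(w')|$ for all $t,w,w'$. Then*
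$$\mathbb E\sup_w\sum_t\varepsilon_th_t(w)\le\mathbb E\sup_w\sum_{t,k}\varepsilon_{tk}z_{tk}(w).$$

**Proof.** Put $\zeta_t=\sum_k\varepsilon_{tk}z_{tk}$. Since $z_{tk}=\mathbb E\varepsilon_{tk}\zeta_t$, the hypothesis gives $h_t(w)-h_t(w')\le\mathbb E|\zeta_t(w)-\zeta_t(w')|$. Thus, for any bounded function $g$,
$$\begin{aligned}
\mathbb E\sup_w(g+\varepsilon_th_t)(w)&=\tfrac12\sup_{w,w'}\{g(w)+g(w')+h_t(w)-h_t(w')\}\\
&\le\tfrac12\mathbb E\sup_{w,w'}\{g(w)+g(w')+|\zeta_t(w)-\zeta_t(w')|\}\\
&=\mathbb E\sup_w(g+\zeta_t)(w).
\end{aligned}$$
In the last step, the absolute value can be dropped by symmetry in $(w,w')$, and $-\zeta_t$ has the same law as $\zeta_t$. Now replace $\varepsilon_th_t$ by $\zeta_t$ for one $t$ at a time, conditioning on the remaining terms. ∎

### A.2.3 Convergence Rate of the Sampling Error

**Lemma A.4.** *If $Z_1,\dots,Z_m$ are independent copies of $(S_1,S_2)$, then $\mathbb E\delta(Z_1,\dots,Z_m)\lesssim\eta+\eta^2$, where $\eta=\sqrt{K\ln K/m}$.*

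**Proof.** Fix $a$. Write $Z_t=(S_t,S_t')$, $\psi_t=\psi(S_t)$ and $\chi_t=\psi(\tilde S_t',a)$, where $\tilde S_t'$ is the raw part of $S_t'$. Applying (A.2) to the functions $b^{\rm T}\psi$ gives $\mathbb E\chi_t\chi_t^{\rm T}\preceq\underline\alpha^{-1}I$.

Consider either $X_t=\psi_t\psi_t^{\rm T}-I$ or $X_t=\varepsilon_t\psi_t\chi_t^{\rm T}$. Both have mean zero and norm at most $L$. In the first case, $\mathbb EX_t^2=\mathbb E|\psi_t|_2^2\psi_t\psi_t^{\rm T}-I\preceq LI$. In the second,
$$\mathbb EX_tX_t^{\rm T}=\mathbb E|\chi_t|_2^2\psi_t\psi_t^{\rm T}\preceq LI,\qquad \mathbb EX_t^{\rm T}X_t=\mathbb E|\psi_t|_2^2\chi_t\chi_t^{\rm T}\preceq(L/\underline\alpha)I.$$
Hence (A.1) gives
$$\mathbb E|P_m\psi\psi^{\rm T}-I|_{\rm op}+\mathbb E\Big|\frac1m\sum_t\varepsilon_t\psi_t\chi_t^{\rm T}\Big|_{\rm op}\lesssim\eta+\eta^2.\tag{A.4}$$
For the reward part of $Y_f^a$, independence gives
$$\mathbb E|(P_m-P)\psi R^a|_2^2\le LM^2/m\lesssim M^2\eta^2.\tag{A.5}$$

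For the continuation part, let $w=(u,b_1,\dots,b_{|\mathcal A|})$ range over $|u|_2\le1$ and $|b_k|_2\le2M$. Set
$$h_t(w)=(u^{\rm T}\psi_t)\max_k[b_k^{\rm T}\chi_t]_B,\qquad z_{t0}(w)=Bu^{\rm T}\psi_t,\qquad z_{tk}(w)=u^{\rm T}\psi_t\chi_t^{\rm T}b_k\quad(k\in\mathcal A).$$
Writing the Euclidean norm as a supremum over $u$, we have
$$U:=\sup_{f\in\mathcal V}\left|(P_m-P)\psi f(\tilde S',a)\right|_2=\sup_w\frac1m\sum_t\big(h_t(w)-\mathbb Eh_t(w)\big).$$
We symmetrise in the usual way. Replace $\mathbb Eh_t$ by an independent copy of $h_t$ using Jensen's inequality, multiply the symmetric differences by $\varepsilon_t$, and split the supremum. This gives $\mathbb EU\le(2/m)\mathbb E\sup_w\sum_t\varepsilon_th_t(w)$.

Lemma A.2, with $x=u^{\rm T}\psi_t$ and $y_k=b_k^{\rm T}\chi_t$, is exactly the hypothesis of Lemma A.3. Applying the latter conditionally on the data, we obtain
$$\mathbb EU\le\frac2m\mathbb E\sup_w\sum_{t,k}\varepsilon_{tk}z_{tk}(w)\le2B\,\mathbb E\Big|\frac1m\sum_t\varepsilon_t\psi_t\Big|_2+4M|\mathcal A|\,\mathbb E\Big|\frac1m\sum_t\varepsilon_t\psi_t\chi_t^{\rm T}\Big|_{\rm op}.$$
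The first expectation on the right is at most $\sqrt{K/m}$, and the second is bounded in (A.4). Since $\gamma B\le M$, we get $\gamma\,\mathbb EU\lesssim M(\eta+\eta^2)$. Combine this with (A.4) and (A.5), and sum over $a$. ∎

**Lemma A.5.** *Under Assumptions 1–5, $\delta_n=O_P(r_n)$.*

**Proof.** Take $q=1+\lceil2\ln n/C_\beta\rceil$, so that $n\beta_{q-1}\to0$. Split $\{1,\dots,n\}$ into residue classes modulo $q$. For large $n$, class $i$ has $m_i\gtrsim n/\ln n$ elements. Let $\delta^{(i)}$ be the statistic $\delta$ computed from this class. By the triangle inequality,
$$\delta_n\le\sum_{i=1}^q\frac{m_i}{n}\delta^{(i)}.$$

Let $\mu_i$ be the joint law of the $Z_t$ in class $i$, and let $\nu_i$ be the product of its marginals. The members preceding $Z_t$ depend only on states up to time $t-q+1$. Making the last member independent of the others therefore changes the law by at most $\beta_{q-1}$ in total variation. Repeating this step gives $\sup_D|\mu_i(D)-\nu_i(D)|\le m_i\beta_{q-1}$.

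Take densities with respect to $\mu_i+\nu_i$, and let $D_i$ be the set where the density of $\mu_i$ exceeds twice that of $\nu_i$. Then
$$\mu_i(D_i)\le2\big(\mu_i(D_i)-\nu_i(D_i)\big)\le2m_i\beta_{q-1}.$$
By Lemma A.4 and $r_n\to0$, there is also a constant $C$ such that
$$\int_{D_i^c}\delta\,d\mu_i\le2\int\delta\,d\nu_i\le Cr_n.$$
Applying Markov's inequality on the event that no class falls in its set $D_i$, we obtain $\Pr(\delta_n>xr_n)\le2n\beta_{q-1}+C/x$ for all $x>0$. ∎

### A.2.4 Proof of Theorem 2

Suppose first that $\delta_n\le1/3$. Then $\Sigma=P_n\psi\psi^{\rm T}+\rho G^{-1}$ satisfies $|\Sigma^{-1}|_{\rm op}\le3/2$. Fix $a\in\mathcal A$ and $f\in\mathcal V$. Put $g=\mathbb T^af$, which is the conditional mean of $Y_f^a$ given $S_t$, and define
$$\hat c=\Sigma^{-1}P_n\psi Y_f^a,\qquad c=P\psi Y_f^a=P\psi g.$$
The ridge fit of $Y^a_f$ is $\hat c^{\rm T}\psi$, and $c^{\rm T}\psi$ is the orthogonal projection of $g$ onto $\mathcal F$. In particular, $|c|_2\le|g|_{2,P}\le M$, so
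$$|\hat c|_2\le\tfrac32(M+M\delta_n)\le2M.$$
One step of the algorithm therefore maps $\mathcal V$ into itself. Since $\hat V^{(0)}=0\in\mathcal V$, every iterate belongs to $\mathcal V$.

Next,
$$\Sigma(\hat c-c)=(P_n-P)\psi Y_f^a-(P_n\psi\psi^{\rm T}-I)c-\rho G^{-1}c,$$
which gives
$$|\hat c-c|_2\le\tfrac32M\left(\delta_n+\rho|G^{-1}|_{\rm op}\right)=:Est.$$
The cap is 1-Lipschitz and $|[g]_B-g|=(|g|-B)_+$, so
$$\left|[\hat c^{\rm T}\psi]_B-g\right|_{2,P}\le|\hat c-c|_2+|c^{\rm T}\psi-g|_{2,P}+\left|(|g|-B)_+\right|_{2,P}.$$
This holds for all $f\in\mathcal V$ at once. Taking $f=\hat V^{(j-1)}$, we find that, for all $a$ and $j$,
$$|\hat Q^{(j)}(\cdot,a)-\mathbb T^a\hat V^{(j-1)}|_{2,P}\le Est+Approx+Cap.\tag{A.6}$$

If $\delta_n>1/3$, set $Est=B+M$, which makes (A.6) trivial. By Lemma A.5, this event has probability tending to zero and $Est$ has the stated order. The main inequality now follows from Lemma A.1.

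Finally, $|f|\le B$ implies $|\mathbb T^af|-B\le|\mathbb K^aR|-(1-\gamma)B$, which gives the bound on $Cap$. By Jensen's inequality, $P|\mathbb K^aR|^v<\infty$. For $v>2$, use $(x-\tau)_+^2\le x^v\tau^{2-v}$ with $x=|\mathbb K^aR|$ and $\tau=(1-\gamma)B$. For $v=2$, use dominated convergence. The last assertion is immediate from the definition of $Cap$. ∎

### A.2.5 Proof of Theorem 1

The condition $\mathbb T^af\in\mathcal F$ gives $Approx=0$. The bound on the rewards gives $|\mathbb T^af|\le(1-\gamma)B+\gamma B=B$, so $Cap=0$. It also gives $|V^*|_{2,P}\le B$, by (A.2) and (A.3). Substitute these into Theorem 2. ∎
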